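# Undecidability of Physical Realizability for Multi-Level Quantum Systems with an Unspecified Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the physical realizability of a bilinear quantum stochastic differential equation when neither the number of levels nor the system variables are given in advance. If the variables must generate all operators of the system, as the generators of $SU(n)$ do, then realizability is undecidable, already for two boson fields and a fixed number of variables. Specifically, every recursively enumerable set of integers is the set of integer parameters at which some affine family of such equations is realizable. If the fields may enter through their counting processes, the same holds without the generating requirement. Both results concern the state equation, with no output equation prescribed.

## I. Introduction

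A synthesis procedure for coherent quantum control returns a controller as a set of quantum stochastic differential equations (QSDEs). These equations are useful only if some quantum system obeys them. A *physical realizability* condition is meant to settle this from the coefficients alone.

For linear QSDEs, the condition consists of a few matrix equations [1]. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [2], [3] gave conditions of the same kind for bilinear QSDEs describing an $n$-level system driven by several fields. They take $n$ as known, use the $n^2-1$ generators of $SU(n)$ as variables, and set the scattering matrix to the identity. Later work on these models also starts from a given multiplication table for the variables [4], [5]. A synthesized equation, however, comes with neither a number of levels nor a multiplication table. One would therefore like a condition that covers any generating set of observables, on any number of levels.

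The main result, in Section IV, is that no algorithm and no finite system of polynomial conditions can do this for the state equation of [2]. The least number of levels in a realization has no computable bound. This result depends on the requirement that the variables generate all operators. A second result removes that requirement when a nontrivial scattering matrix is allowed. Neither result prescribes an output equation.

Undecidability is known for quantum control [6], for bosonic steady states [7], and for finite-dimensional solutions of prescribed operator relations [8]. Here no relations among the variables are prescribed, so the dynamics must supply every constraint. The first proof shows that qubits coupled to different quadratures of a field behave in cascade like the factors of a free product of quantum groups [9]. It then applies constructions of Higman [10] and Mihailova [11]. The second proof uses matrix recursions as in the theory of automaton semigroups, whose finiteness problem Gillibert proved undecidable [12].

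Section II fixes the model, and Section III develops the algebra of cascades. Section IV defines physical realizability and proves the main result. Section V treats counting processes, and Section VI concludes.

## II. Open Multi-Level Quantum Systems

An open $n$-level system is specified by a triple $(S,L,\mathcal H)$ acting on $\mathbb C^n$ [13]. There are two fields throughout, indexed by $k=1,2$, and $S=I$ until Section V. Write $L_k=X_k+iZ_k$ with $X_k,Z_k$ self-adjoint, and put

$$G=\mathcal H+\tfrac12\sum_k[Z_k,X_k].$$

In the quadratures $\bar W_{1k}=W_k+W_k^*$ and $\bar W_{2k}=i(W_k^*-W_k)$, an operator $v$ evolves by

$$dv=\mathcal L(v)\,dt+\sum_k\big(-i[Z_k,v]\,d\bar W_{1k}+i[X_k,v]\,d\bar W_{2k}\big).\tag{1}$$

Expanding the Lindblad operator gives

$$\mathcal L(v)=i\Big(Gv-vG^*+\sum_k(X_kvZ_k-Z_kvX_k)\Big)-\frac12\sum_k\big([X_k,[X_k,v]]+[Z_k,[Z_k,v]]\big).\tag{2}$$

The bilinear QSDEs of [2], for a vector $x=(x_1,\dots,x_s)^T$ of self-adjoint operators, are

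$$dx=A_0\,dt+Ax\,dt+\sum_k\big(B_{1k}x\,d\bar W_{1k}+B_{2k}x\,d\bar W_{2k}\big),\tag{3}$$

with real coefficients. The question is whether $n$, $x$, $\mathcal H$ and $L$ can be chosen so that the $j$-th row of (3) is equation (1) for $v=x_j$. Definition 3 makes this precise.

## III. Notation and Preliminary Results

**Definition 1.** A *module* is a finite-dimensional complex vector space with five operators $X_1,Z_1,X_2,Z_2,G$. A *morphism* is a linear map intertwining them, and $\operatorname{Mor}(M,N)$ is the space of morphisms. A *system* is a module on a Hilbert space with $X_k,Z_k$ self-adjoint and $G-G^*=\sum_k[Z_k,X_k]$. It is *unital* if $G=G^*$.

A system is thus the same as a pair $(L,\mathcal H)$. On a tensor product of modules, $X_k$ and $Z_k$ act as sums over the factors, and

$$G=\sum_iG^{(i)}+\sum_{i<j}\sum_k\big(Z_k^{(i)}X_k^{(j)}-X_k^{(i)}Z_k^{(j)}\big).\tag{4}$$

The tensor product of systems is a system, namely their series product [14]. A module *belongs to field* $k$ if the other field's $X$ and $Z$ vanish on it. By (4), neighboring factors that belong to different fields may be exchanged.

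The conjugate $\overline M$ is the conjugate vector space with all five operators negated. One has $\overline{M\otimes N}\cong\overline N\otimes\overline M$, and the conjugate of a unital system is a unital system.

For systems $K,K'$, the operators from $K'$ to $K$ form the module $\mathfrak B(K',K)=K\otimes\overline{K'}$. On $\mathfrak B(K)=\mathfrak B(K,K)$, the operators $X_k,Z_k$ act by commutators, and $G$ acts by the first bracket in (2). Hence

$$\mathcal L=iG-\tfrac12\sum_k(X_k^2+Z_k^2)\quad\text{on }\mathfrak B(K).\tag{5}$$

The notation $K'\subset K$ means that $K'$ is isomorphic to a direct summand of $K$.

**Lemma 1.**

i. Every system is an orthogonal sum of irreducible systems. The adjoint of a morphism of systems is a morphism.

ii. Composition of operators between systems is a morphism.

iii. For a system $W$ and modules $M,N$,
$$\operatorname{Mor}(M,W\otimes N)\cong\operatorname{Mor}(\overline W\otimes M,N),\qquad \operatorname{Mor}(M,N\otimes\overline W)\cong\operatorname{Mor}(M\otimes W,N).$$

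*Proof:* Part i holds because $G^*$ is a fixed polynomial in the five operators. The identity $G-G^*=\sum_k[Z_k,X_k]$ shows that the inner product $\overline W\otimes W\to\mathbb C$ and the map $\mathbb C\to W\otimes\overline W$, $1\mapsto I$, are morphisms, where $\mathbb C$ carries zero operators. Composition is a contraction with the first map, which gives ii. Contracting with the first map and inserting the second are mutually inverse operations, which gives iii. ∎

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and put $R=\sigma_1+\sigma_3$. This matrix has rational entries and irrational eigenvalues $\pm\sqrt2$. Let $\rho_j$ be the spin-$j$ representation of the traceless $2\times2$ matrices, with $j>0$. Define a unital system $M_k(\lambda,h,j)$ belonging to field $k$ by

$$X_k=\rho_j(R),\qquad Z_k=\lambda\rho_j(R),\qquad G=\rho_j(\sigma_2+hR).$$

For integers $\lambda,h$, it is called a *letter of class* $\lambda$. Letters are isomorphic to their conjugates. The cross terms in (4) vanish between letters of the same field and class. Such letters therefore commute, and for equal $h$ they combine by the Clebsch–Gordan rule. A *block* is a nonempty tensor product of letters of one field and one class, with distinct values of $h$.

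For $m\in\mathbb Z$, let $\chi_k^m$ be the one-dimensional system with $Z_k=m/2$ and all other operators zero. Equation (4) gives

$$\chi_k^m\otimes\chi_k^{m'}\cong\chi_k^{m+m'},\qquad \chi_k^m\otimes M_k(\lambda,h,j)\cong M_k(\lambda,h+m,j)\otimes\chi_k^m.\tag{6}$$

These rules are recorded by the group $\Gamma$ with generators $\chi$ and $a_{\lambda,h}$, for $\lambda,h\in\mathbb Z$, and relations

$$a_{\lambda,h}^2=1,\qquad a_{\lambda,h}a_{\lambda,h'}=a_{\lambda,h'}a_{\lambda,h},\qquad \chi a_{\lambda,h}\chi^{-1}=a_{\lambda,h+1}.$$

It is the semidirect product of $\mathbb Z$ with a free product of abelian groups, one for each class.

A *cascade* is a tensor product of letters and systems $\chi_k^m$. Its *degree* in $\Gamma\times\Gamma$ is the ordered product obtained by assigning $a_{\lambda,h}^{2j}$ to $M_k(\lambda,h,j)$ and $\chi^m$ to $\chi_k^m$, in the $k$-th coordinate. Conjugation inverts the degree.

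A cascade is *reduced* if it has the form $\chi_1^{m_1}\otimes\chi_2^{m_2}\otimes U_1\otimes U_2$. Here $U_k$ is a possibly empty product of blocks of field $k$ in which neighboring blocks have different classes. By the normal form for free products, each $g\in\Gamma\times\Gamma$ is the degree of a reduced cascade $W_g$ with all spins $1/2$, unique up to reordering within blocks.

**Lemma 2.**

i. A tensor product of systems $M_k(\lambda,h,j_h)$, with fixed $k,\lambda$ and distinct real $h$, is irreducible under $X_k$ and $G$.

ii. A cascade of degree $g$ is isomorphic to a direct sum of reduced cascades of degree $g$. If all its spins are $1/2$, then $W_g$ is one of them.

*Proof:* Write $\sigma_2=e+f$ with $[R,e]=2\sqrt2\,e$ and $[R,f]=-2\sqrt2\,f$. With subscripts marking the factors, $X_k=\sum R_h$ and $G=\sum(e_h+f_h+hR_h)$. Commutators with $X_k$ separate $\sum e_h$, $\sum f_h$ and $\sum hR_h$. Further commutators give $\sum h^pe_h$ and $\sum h^pf_h$ for all $p\ge0$, and hence every $e_h$ and $f_h$. This proves i.

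For ii, move the one-dimensional factors to the left by (6) and separate the two fields. Whenever a run of letters of one class contains two with the same $h$, apply the Clebsch–Gordan rule and omit any factor of spin zero. Each step preserves the degree and lowers the number of letters, so the process ends in reduced cascades. If all spins are $1/2$, always choosing spin zero leads to $W_g$. ∎

The construction also needs a system that is not unital. Let $C_k$ be the qubit belonging to field $k$ with $X_k=\sigma_2$, $Z_k=R$ and $\mathcal H=0$. Put $E_k=\mathfrak B(C_k)$. Multiplying Pauli matrices shows that

$$G(v)=\operatorname{Tr}\big([R,\sigma_2]v\big)\,I\quad\text{on }E_k.\tag{7}$$

Let $C=C_1\otimes C_2$, and let $E=E_1\otimes I+I\otimes E_2$. This is a seven-dimensional submodule of $\mathfrak B(C)$, and it generates $\mathfrak B(C)$ as an algebra.

The computation in the next proof is an instance of the cyclicity of tensor products of Yangian modules [15]. It is given in full.

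**Lemma 3.** For any systems $K,K'$, a nonzero morphism $E\to\mathfrak B(K',K)$ is nonzero on $I$.

*Proof:* One has $E/\mathbb CI=Q_1\oplus Q_2$ with $Q_k=E_k/\mathbb CI$. After passing to $K\oplus K'$, it suffices to show that every morphism $\phi:Q_k\to\mathfrak B(K)$ vanishes. Since $v\mapsto\phi(v^*)^*$ is also a morphism, one may assume that $\phi$ preserves adjoints.

The module $Q_k$ has spin 1, and $G=0$ on it by (7). Choose raising and lowering operators $e,f$ with the same span as $X_k,Z_k$. Let $u$ be a highest weight vector, so that $efu=2u$, $ef^2u=2fu$, and $f^2u$ is a nonzero multiple of $u^*$. The derivation $[X_k,Z_k]$ of $\mathfrak B(K)$ multiplies $\phi(u)$ by a nonzero scalar, so $\phi(u)$ is nilpotent.

Let $r$ be least with $\phi(u)^r=0$, and suppose $r\ge2$. The kernel $N$ of the product map $Q_k^{\otimes r}\to\mathfrak B(K)$ is a submodule containing $u^{\otimes r}$. On $Q_k^{\otimes r}$, the operator $G$ is a nonzero multiple of $\sum_{i<j}(f_ie_j-e_if_j)$. Adding $(\sum f_i)(\sum e_i)$ to this sum shows that $N$ is invariant under

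$$F=\sum_if_ie_i+2\sum_{i<j}f_ie_j.$$

Put $b_j=f_ju^{\otimes r}$. Then $\sum b_j\in N$ and $Fb_j=2b_j+4\sum_{i<j}b_i$. Applying $(F-2)^{r-1}$ gives $b_1\in N$.

Next put $b'_j=f_jb_1$. Then $\sum b'_j\in N$, $Fb'_1=2b'_1$, and $Fb'_j=4\sum_{i\le j}b'_i$ for $j\ge2$. On the span of the $b'_j$, the eigenvalue 2 is simple, with left eigenvector $(1,-2,2,-2,\dots)$. Its entries sum to $\pm1$, so the spectral projection of $\sum b'_j$ is $\pm b'_1$.

Thus $b'_1\in N$, that is, $\phi(u)^*\phi(u)^{r-1}=0$. This forces $\phi(u)^{r-1}=0$, a contradiction. Hence $\phi(u)=0$ and $\phi=0$. ∎

**Definition 2.** A system $K$ has a *$k$-head of type* $\mu\in\mathbb Z$ if there is a nonzero morphism from a letter $M_k(\mu,h,1)$ to $\mathfrak B(K)$. It has a *$k$-head of type* $\infty$ if there is a morphism $E_k\to\mathfrak B(K)$ sending $I$ to $I$. It is *anchored* if it is irreducible and has heads of type $\infty$ for both fields.

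For example, $C$ is anchored. A head describes a component that field $k$ meets first. The next lemma says that components of different types cannot both come first.

**Lemma 4.** Let $K$ be an irreducible system with a $k$-head of type $\mu\in\mathbb Z\cup\{\infty\}$. If $V$ is a block of field $k$ and class $\lambda\ne\mu$, then $\operatorname{Mor}(V,\mathfrak B(K))=0$.

*Proof:* Drop the index $k$. Let $\psi:V'\to\mathfrak B(K)$ be the head, and suppose that $\phi:V\to\mathfrak B(K)$ is a nonzero morphism.

The operators in $\phi(V)$ have no common kernel. Indeed, $\bar v\otimes\xi\mapsto\phi(v)^*\xi$ is a morphism of systems $\overline V\otimes K\to K$. Its product with its adjoint is $\sum\phi(v_i)^*\phi(v_i)$, for an orthonormal basis $v_i$, and this is a nonzero scalar by Schur's lemma. The operators in $\psi(V')$ have no common kernel either, by the same argument or because $\psi(I)=I$.

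The operator $D=Z-\lambda X$ vanishes on $V$. On $V'$ it is diagonalizable, with simple largest eigenvalue

$$d=2\sqrt2\,|\mu-\lambda|\quad(\mu\in\mathbb Z),\qquad d=2\sqrt{2+\lambda^2}\quad(\mu=\infty).$$

In both cases $d$ is irrational. Let $u'\in V'$ be a corresponding eigenvector. Let $u\in V$ be an eigenvector for the largest eigenvalue $\kappa>0$ of $X$, which is also simple.

The derivation $D$ multiplies an alternating product of $\phi(u)$ and $\psi(u')$ by $d$ times the number of factors $\psi(u')$. All sufficiently long alternating products therefore vanish. Take a shortest vanishing one, starting with either factor. Let $T$ be the corresponding tensor product of copies of $V$ and $V'$, and let $N$ be the kernel of the product map $T\to\mathfrak B(K)$. Then $N$ is a submodule containing the corresponding tensor $\omega$ of copies of $u$ and $u'$.

It suffices to show that $\omega$ stays in $N$ when its first factor is replaced by any vector. Since there is no common kernel, the product of the remaining factors then vanishes, contradicting minimality.

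By (4), there are no cross terms between copies of $V$. The cross term between a copy of $V$ at position $i$ and a copy of $V'$ at position $j$ is

$$\operatorname{sign}(i-j)\,X^{(i)}D^{(j)}.\tag{8}$$

*Case 1: the first factor is $V$.* Let $P$ be the spectral projection of $D$ on $T$ for its largest eigenvalue. It preserves $N$, and its range consists of the tensors with $u'$ in every copy of $V'$. On this range, up to additive scalars,

$$PXP=\sum_iX^{(i)},\qquad PGP=\sum_i\big(G^{(i)}+c_iX^{(i)}\big),$$

where $i$ runs over the copies of $V$. By (8), the differences of the $c_i$ are nonzero integer multiples of $d$. Each integer parameter $h$ at position $i$ is thus replaced by $h+c_i$, and all these numbers are distinct. Lemma 2.i shows that $N$ contains the whole range of $P$.

*Case 2: the first factor is $V'$ and $\mu\in\mathbb Z$.* Repeat Case 1 with the roles exchanged, taking $P$ for the largest eigenvalue of $(Z-\mu X)/(\lambda-\mu)$. The shifts now differ by nonzero multiples of $(\lambda-\mu)\kappa$. Since $V'$ has only one parameter $h$, the shifted parameters are again distinct.

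*Case 3: the first factor is $V'$ and $\mu=\infty$.* For traceless $\sigma$, let $J_j(\sigma)$ be the commutator with $\sigma$ in the copy of $V'$ at position $j$, and put $J=\sum J_j$. Iterated commutators of $X$ and $Z$ give every $J(\sigma)$. Hence $X-J(\sigma_2)$, which is the sum of $X^{(i)}$ over the copies of $V$, preserves $N$. Let $P$ be its spectral projection for the largest eigenvalue. Up to a scalar,

$$PGP=G'+\sum_jc_jJ_j(R-\lambda\sigma_2),$$

where the $c_j$ are distinct and $G'$ is the operator $G$ of the product of the copies of $V'$.

By (4) and (7), $G'$ depends linearly and $SU(2)$-equivariantly on $R\otimes\sigma_2-\sigma_2\otimes R$. The rotation through $\pi$ about the axis $R-\lambda\sigma_2$ negates this tensor and fixes the second term. It is an exponential of some $J(\sigma)$, so it preserves $PN$. The second term alone therefore preserves $PN$.

Commutators now give $\sum_jc_j^pJ_j(\sigma)$ for all $p\ge0$ and all $\sigma$, and hence $J_1(\sigma)$. So the first factor of $\omega$ can be replaced by any traceless matrix.

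Finally, apply $PGP$ to such a tensor and project the first factor onto $\mathbb CI$, using the Casimir operator of $J_1$. Only the term (7) at the first position survives. Thus the first factor can also be replaced by $I$. ∎

Let $\Omega=\{(\chi^m,\chi^{m'}):m,m'\in\mathbb Z\}$, and put $K_g=W_g\otimes C$.

**Lemma 5.**

i. If $K,K'$ are anchored and $K'\subset W\otimes K$ for a cascade $W$ of degree $g$, then $g\in\Omega$.

ii. The systems $K_g$, for $g\in\Gamma\times\Gamma$, are irreducible and pairwise non-isomorphic.

*Proof:* Let $U$ be a reduced cascade and let $K$ be anchored. Attach the blocks of $U$ to $K$ one at a time, starting with the rightmost. The claim is that each resulting system $K''$ is irreducible and has a $k$-head for each $k$. The type of this head is the class of the last attached block of field $k$, or $\infty$ if there is none.

Let $V$ be the next block, of field $k$ and class $\lambda$. By Lemma 1.iii,

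$$\operatorname{Mor}(V\otimes K'',V\otimes K'')\cong\operatorname{Mor}(\overline V\otimes V,\mathfrak B(K'')).$$

The module $\overline V\otimes V$ is the sum of one copy of $\mathbb C$ and blocks of class $\lambda$. By Lemma 4 the right side has dimension one, so $V\otimes K''$ is irreducible.

If $M$ is the first letter of $V$, then $v\mapsto v\otimes I$ embeds $\mathfrak B(M)$ in $\mathfrak B(V\otimes K'')$. Its spin-1 part is a $k$-head of type $\lambda$. A head $\psi$ of the other field persists as $I\otimes\psi$, because factors belonging to different fields may be exchanged. This proves the claim.

The factors $\chi_k^m$ are invertible, so $U\otimes K$ is irreducible. If $U$ contains a block, then by (6) it can be written with a letter in front. In that case $U\otimes K$ has a head of integer type, and by Lemma 4 it is not anchored. Together with Lemma 2.ii, this proves i and the irreducibility in ii.

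If $K_g\cong K_{g'}$, then $C\subset\overline{W_g}\otimes W_{g'}\otimes C$, so $g^{-1}g'\in\Omega$. The normalized traces of $Z_1,Z_2$ on $K_g$ determine the exponents of $\chi$ in $g$. Hence $g=g'$. ∎

The last ingredient is classical group theory. Higman's theorem [10] states that a finitely generated group with a recursively enumerable set of relations embeds in a finitely presented group.

**Lemma 6.** Let $\mathcal T\subset\mathbb Z$ be recursively enumerable, and put $w_\tau=(a_{0,\tau}a_{1,\tau},\,a_{0,\tau}a_{1,\tau})$. There is a nontrivial, finitely generated, torsion-free subgroup $\Delta\subset\Gamma\times\Gamma$ such that $w_\tau\in\Delta$ for $\tau\in\mathcal T$, while $w_\tau\Omega\cap\Delta=\emptyset$ for all other integers $\tau$.

*Proof:* As in [16, Ch. IV], consider

$$\Pi_0=\langle\alpha,u,\beta,v\mid\alpha^\tau u\alpha^{-\tau}=\beta^\tau v\beta^{-\tau},\ \tau\in\mathcal T\rangle.$$

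This is an amalgamated product of two free groups. The conjugates $\alpha^\tau u\alpha^{-\tau}$ are free generators of the subgroup they generate, so the displayed relation holds only for $\tau\in\mathcal T$. Embed $\Pi_0$ in a finitely presented group $\Pi$ whose generators include $\alpha,u,\beta,v$. Let $\mathbb F$ be the free group on the generators of $\Pi$.

Define $\iota_1:\mathbb F\to\Gamma$ by sending $\alpha$ to $\chi$, $u$ to $a_{0,0}a_{1,0}$, and the remaining generators to $a_{2i,0}a_{2i+1,0}$ for $i=1,2,\dots$. Define $\iota_2$ likewise, with $\beta,v$ in place of $\alpha,u$. In a reduced word in the elements $a_{2i,h}a_{2i+1,h}$, neighboring letters of equal class have different $h$, so nothing cancels. Both maps are therefore injective.

Let $\Delta=\{(\iota_1y,\iota_2y'):y=y'\text{ in }\Pi\}$. This is Mihailova's subgroup [11]. It is generated by the pairs $(\iota_1y,\iota_2y)$ for the generators $y$ and the pairs $(\iota_1r,1)$ for the relators $r$. Clearly $w_\tau\in\Delta$ for $\tau\in\mathcal T$.

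If $w_\tau(\chi^m,\chi^{m'})\in\Delta$, then $\alpha^\tau u\alpha^{m-\tau}=\beta^\tau v\beta^{m'-\tau}$ in $\Pi_0$. The exponent sums of $\alpha$ and $\beta$ give $m=m'=0$, and hence $\tau\in\mathcal T$. ∎

## IV. Physical Realizability

**Definition 3.** Equation (3) is *weakly realizable* if, for some finite $n$, there are $\mathcal H$, $L$ and self-adjoint $x_1,\dots,x_s$ on $\mathbb C^n$ such that $I,x_1,\dots,x_s$ are linearly independent and the coefficients of (3) agree with those of (1). It is *physically realizable* if, in addition, every operator on $\mathbb C^n$ is a polynomial in $x$.

The generators of $SU(n)$ satisfy both requirements on $x$. Definition 3 thus extends the definition in [2] by leaving $n$ and the generating set free.

**Theorem 1.** For every recursively enumerable set $\mathcal T\subset\mathbb Z$, there are an order $s$ and rational $s\times s$ matrices $A,A',B_{1k},B_{2k}$ with the following property. For an integer $\tau$, the equation

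$$dx=(A+\tau A')x\,dt+\sum_{k=1}^2\big(B_{1k}x\,d\bar W_{1k}+B_{2k}x\,d\bar W_{2k}\big)\tag{9}$$

is physically realizable if and only if $\tau\in\mathcal T$. It is weakly realizable for every integer $\tau$.

*Proof:* Choose generators $g_1,\dots,g_r$ of $\Delta$ such that the $2r$ elements $g_i^{\pm1}$ are distinct and nontrivial. Write $w=w_\tau$ and $W=W_w$, which is a cascade of four qubits. Define

$$\mathcal V=E\ \oplus\ (W\otimes E\otimes\overline W)\ \oplus\ \bigoplus_{i=1}^r\big(W_{g_i}\oplus\overline{W_{g_i}}\big).$$

The first two summands are spaces of operators on $K_1=C$ and $K_w$, closed under adjoints. Extend the adjoint to $\mathcal V$ by exchanging $\xi\in W_{g_i}$ with $\bar\xi$. All five operators anticommute with this involution.

Take a self-adjoint basis $v_1,\dots,v_s$ of $\mathcal V$. In the first two summands use products of Pauli matrices. In the others use the real and imaginary parts of standard basis vectors. The operators $iG-\frac12\sum(X_k^2+Z_k^2)$, $-iZ_k$ and $iX_k$ send each $v_j$ to a rational combination of the basis. Use these combinations as the $j$-th rows of the drift matrix, of $B_{1k}$ and of $B_{2k}$.

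The parameter $\tau$ occurs only in $G$, and affinely, so the resulting equation has the form (9). By (1) and (5), self-adjoint operators $x_j$ on a system $K$ satisfy (9) exactly when $v_j\mapsto x_j$ is a morphism $\phi:\mathcal V\to\mathfrak B(K)$.

*Sufficiency.* Let $\mathcal F\subset\Gamma\times\Gamma$ be a finite set containing $1$, $w$ and all $g_i^{\pm1}$. Put $K=\bigoplus_{g\in\mathcal F}K_g$. On the first two summands of $\mathcal V$, let $\phi$ be the inclusions in $\mathfrak B(K_1)$ and $\mathfrak B(K_w)$.

Lemma 2.ii gives $K_{g_ig}\subset W_{g_i}\otimes K_g$. Hence there is a nonzero morphism $W_{g_i}\to\mathfrak B(K_g,K_{g_ig})$. For $g=1$, take the injective one that sends $\xi$ to the operator $\eta\mapsto\xi\otimes\eta$. Define $\phi$ on $W_{g_i}$ as the sum of these morphisms over all $g$ with $g,g_ig\in\mathcal F$, and on $\overline{W_{g_i}}$ by adjoints.

Different summands of $\mathcal V$ occupy different matrix blocks, so $\phi$ is injective. Its range omits $I$, because only two diagonal blocks are used and $|\mathcal F|\ge3$. This proves weak realizability.

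If $\tau\in\mathcal T$, then $w\in\Delta$, and $\mathcal F$ can be chosen connected under the steps $g\mapsto g_i^{\pm1}g$. Let $\mathcal A$ be the algebra generated by $\phi(\mathcal V)$. It is closed under adjoints and contains $\mathfrak B(K_1)$. By Lemma 1.ii, $\mathcal AK_1$ is a submodule of $K$, so by Lemma 5.ii it is a sum of some of the $K_g$. With each $K_g$ it contains the neighboring summands, and therefore it is all of $K$. Thus $\mathcal A$ contains a rank-one projection whose range is cyclic, and $\mathcal A=\mathfrak B(K)$.

*Necessity.* Let $\phi:\mathcal V\to\mathfrak B(K)$ come from a physical realization. Fix a decomposition of $K$ into irreducible systems.

By Lemma 3, $\phi$ sends $I\in E$ to a nonzero morphism $K\to K$. Composing on both sides with suitable morphisms, one obtains a summand $K_a$ and a morphism $E\to\mathfrak B(K_a)$ sending $I$ to $I$. So $K_a$ is anchored.

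Since $W$ is unital, Lemma 1.iii gives, for any systems $K',K''$,

$$\operatorname{Mor}\big(W\otimes E\otimes\overline W,\mathfrak B(K',K'')\big)\cong\operatorname{Mor}\big(E,\mathfrak B(\overline W\otimes K',\overline W\otimes K'')\big).\tag{10}$$

The preceding argument therefore applies to $\overline W\otimes K$. It yields a summand $K_b$ of $K$ and an anchored system $K_c\subset\overline W\otimes K_b$.

Suppose next that some operator in $\phi(\mathcal V)$ has a nonzero matrix block from a summand $K'$ to a summand $K''$. There are three possibilities.

- If the block comes from $W_{g_i}$ or $\overline{W_{g_i}}$, then $K''\subset W_{g_i}\otimes K'$ or $K''\subset\overline{W_{g_i}}\otimes K'$.
- If it comes from $E$, then $K''\cong K'$ by Lemma 3.
- If it comes from $W\otimes E\otimes\overline W$, then (10) and Lemma 3 give a nonzero morphism $\overline W\otimes K'\to\overline W\otimes K''$. Hence $K''\subset W\otimes\overline W\otimes K'$.

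In each case $K''\subset U\otimes K'$ for a cascade $U$ whose degree lies in $\Delta$.

Because $\phi(\mathcal V)$ generates $\mathfrak B(K)$, a chain of nonzero blocks leads from $K_a$ to $K_b$. It follows that $K_c\subset\overline W\otimes U\otimes K_a$ for a cascade $U$ of some degree $g\in\Delta$. Lemma 5.i gives $w^{-1}g\in\Omega$, and Lemma 6 gives $\tau\in\mathcal T$. ∎

**Corollary 1.** There is an $s$ such that the following hold for equations (3) with $s$ variables and two fields.

i. No algorithm decides physical realizability from rational coefficients.

ii. The physically realizable coefficients cannot be characterized by finitely many polynomial equations and inequalities, even with finitely many auxiliary real unknowns.

iii. For physically realizable equations with rational coefficients, the least number of levels is not bounded by any computable function of the coefficients.

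*Proof:* Take $\mathcal T$ recursively enumerable but not recursive, which gives i. A characterization as in ii would define a semialgebraic set. It would meet the line (9) in finitely many intervals, and $\mathcal T$ would be recursive.

For fixed $n$, realizability is a first-order statement over the reals, since generation can be tested on words of length at most $n^2$. It is therefore decidable by Tarski's theorem [17]. A computable bound on $n$ would contradict i. ∎

Searching over $n$ also shows that the realizable integer parameters of any rational family (9) form a recursively enumerable set. Theorem 1 therefore identifies exactly which sets occur.

## V. Physical Realizability with Counting Processes

If $S\ne I$, the evolution of $v$ contains the additional term $\sum_{j,k}\big(S^*(v\otimes I_2)S-v\otimes I_2\big)_{jk}\,d\Lambda_{jk}$, where $\Lambda_{jk}$ are the counting processes [13]. In this case even weak realizability is undecidable.

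A *recursion over* $\mathbb C^D$ is a map on tuples of Hermitian matrices of the form

$$\Phi(x)_i=I\otimes P_{i0}+\sum_qx_q\otimes P_{iq},$$

with Hermitian $D\times D$ coefficients. It is *homogeneous* if all $P_{i0}$ vanish. For $D=2$, it defines the bilinear QSDE

$$dx_i=\sum_{j,k}\big(\Phi(x)_i-x_i\otimes I_2\big)_{jk}\,d\Lambda_{jk}.\tag{11}$$

Weak realizability is defined as before, with $S$ now free. It holds exactly when some tuple $x$, linearly independent together with $I$, is such that $\Phi(x)$ is unitarily equivalent to $x\otimes I_2$. One can then take $L=0$ and $\mathcal H=0$.

For a tuple $\eta$ of real numbers, let $\mathcal I(\Phi,\eta)$ be the set of unitary equivalence classes of irreducible summands of the iterates $\Phi^m(\eta)$, $m\ge0$.

**Lemma 7.** Let $\Psi$ be a homogeneous recursion over $\mathbb C^D$ and let $\eta$ be rational. Suppose that no nontrivial linear relation holds among the components of $\Psi^m(\eta)$ for all $m$ simultaneously. Then there is an equation (11) that is weakly realizable if and only if $\mathcal I(\Psi,\eta)$ is finite. Its coefficients are affine functions, over $\mathbb Q(i)$, of those of $\Psi$.

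*Proof:* Choose $D$ binary codewords of a common length $\ell$ that begin with 10, end with 1 and avoid 00. Let $\mathcal C_j\subset(\mathbb C^2)^{\otimes j}$ be the span of their prefixes of length $j$. Regard the coefficients $P_{iq}$ of $\Psi$ as operators on $\mathcal C_\ell$.

Introduce a variable $y$, and variables $x_i[O]$ with $O$ running through a Hermitian basis, over $\mathbb Q(i)$, of the operators on $\mathcal C_j$ for $0\le j<\ell$. Extend $x_i[O]$ linearly in $O$. For $O=\sum O_{ab}\otimes|a\rangle\langle b|$ on $\mathcal C_j$ with $j\ge1$, put $x_i\{O\}=\sum x_i[O_{ab}]\otimes|a\rangle\langle b|$. Define $\Phi$ by

$$y\mapsto I\otimes|0\rangle\langle0|,\qquad x_i[O]\mapsto x_i\{O\}\ \ (j\ge1),\qquad x_i[1]\mapsto\eta_i\,y\otimes|0\rangle\langle0|+\sum_qx_q\{P_{iq}\}\ \ (j=0).$$

For every tuple $x$, the subspace on which the last two bits are 00 reduces $\Phi^2(x)$. On it the variables take scalar values $\xi$, namely $y=1$, $x_i[1]=\eta_i$, and zero otherwise.

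To describe $\Phi^m(\xi)$, sort the basis words $u$ by the part of $00u$ that follows its last 00. If this part is not a prefix of a concatenation of codewords, as for 11 and 110, then all $x_i[O]$ vanish on $u$ and $y$ is 0 or 1. By induction on $m$, the other words span reducing subspaces $\mathcal C_\ell^{\otimes r}\otimes\mathcal C_j$. On such a subspace,

$$x_i[O]=\Psi^r(\eta)_i\otimes O\quad\text{for }O\text{ on }\mathcal C_j,$$

the remaining $x$-variables vanish, and $y$ acts on the last factor only. All pairs $(r,j)$ occur as $m$ varies.

Hence $\mathcal I=\mathcal I(\Phi,\xi)$ is finite exactly when $\mathcal I(\Psi,\eta)$ is. The same description shows that no nontrivial linear relation among $I$ and the variables holds in every member of $\mathcal I$.

If $x$ is a realization, then $\Phi^{m+2}(x)$ is a multiple of $x$ and contains $\Phi^m(\xi)$. Thus $x$ contains every member of $\mathcal I$, and $\mathcal I$ is finite.

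Conversely, let $\mathcal I$ be finite, and let $N_{\pi\rho}$ be the multiplicity of $\rho$ in $\Phi(\pi)$. This nonnegative matrix is irreducible, since every class leads to $\xi$ and is reached from $\xi$. The dimensions form a positive right eigenvector with eigenvalue 2. By the Perron–Frobenius theorem, there is a positive integer left eigenvector $(m_\pi)$ with the same eigenvalue. The tuple $x=\bigoplus m_\pi\pi$ satisfies $\Phi(x)\cong x\otimes I_2$ and is a weak realization. ∎

The next lemma stores an enumeration of rational numbers in a word that can be checked by simple rules. The descent in its proof is standard in exact circuit synthesis [18].

**Lemma 8.** Let $\mathcal T\subset\mathbb Q$ be recursively enumerable. There is a finite alphabet, each symbol labeled by a rational orthogonal $6\times6$ matrix or by "test", with the following properties.

i. There are three rules, restricting the symbol $w_1$, the pairs $(w_k,w_{k+1})$ and the triples $(w_k,w_{2k},w_{2k+1})$, that are obeyed by exactly one infinite word $w^\circ$. The label of $w_1^\circ$ is $I$.

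ii. For each test position $p$ of $w^\circ$, let $v^p$ be obtained from the unit vector $e_1$ by applying, in order, the labels since the preceding test or the start. Then $v^p_1\ne0$, and the ratios $v^p_2/v^p_1$ make up $\mathcal T$.

*Proof:* By the four-square theorem, every rational number is $v_2/v_1$ for a unit vector $v=z/2^r$ with $z\in\mathbb Z^6$. If $r\ge1$, then $z$ has either no odd entries or four. In the second case, a signed permutation puts them first and makes them congruent to 1 modulo 4. Applying one half of the $4\times4$ Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes2}$ to these entries makes them even. Thus $r$ can be lowered to zero, and $v$ is reached from $e_1$ by a computable word in finitely many orthogonal matrices.

Take a Turing machine with a one-sided tape that enumerates $\mathcal T$ from blank input. Its states emit the corresponding words, each followed by a test, and emit $I$ at all other steps, including the first.

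Let row $r$ consist of the positions $2^r,\dots,2^{r+1}-1$. Divide it into $r+1$ runs of lengths $2^{r-1},\dots,2,1,1$. Every position of the $i$-th run stores tape cell $i$ at time $r$ and its two neighbors, including head and state. It also records whether it begins a run and whether it ends the row.

The central cell and the marks at positions $2k,2k+1$ are functions of $w_k$, which gives the rule on triples. The rule on pairs makes the stored neighbors consistent and puts the end marker and a blank at the ends of each row. With $w_1$ fixed, these rules determine the word row by row. Label the first position of the head's run by the emitted instruction, and every other position by $I$. ∎

**Theorem 2.** For every recursively enumerable set $\mathcal T\subset\mathbb Q$, there is a two-field equation (11), with coefficients affine over $\mathbb Q(i)$ in a real parameter $\tau$, that is weakly realizable if and only if $\tau\in\mathcal T$.

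*Proof:* It suffices to construct $\Psi$ and $\eta$ for Lemma 7. Let the label "test" stand for the matrix $M_\tau=e_1(\tau e_1-e_2)^T$, so that $M_\tau v^p=0$ exactly when $\tau=v^p_2/v^p_1$.

A *cell* holds a symbol $w_i$, two bits $a_i,b_i$ and a register $\mathbb C^6$. A *configuration* $c$ of $m$ cells is a choice of all symbols and bits. It carries two counters, $a=\sum a_i2^{i-1}$ and $b=\sum b_{2i}2^{i-1}$. Let $Tc$ be obtained by adding one to each counter, modulo its range. The counters will expose invalid words in bounded time from any starting configuration, which is also the purpose of Hooper's construction [19].

Let $k$ be least with $a_k=0$, and $l$ least with $b_{2l}=0$. Either may be infinite. Call $c$ *rejected* if one of the following holds:

- $w$ violates the rule on $w_1$ or the rule on pairs;
- $2l+1\le m$, and either $k\ge2l$ or $(w_k,w_{2l},w_{2l+1})$ violates the rule on triples.

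Let $p$ be the first test position with $p\ge k$. If $p$ exists and $a_i=0$ for $k<i\le p$, let $g(c)$ apply the label of $w_k$ to register $p$. Otherwise let $g(c)=I$. As $a$ runs once through its residues modulo $2^p$, register $p$ receives the labels since the preceding test, in order, followed by $M_\tau$.

A finite automaton reading the cells from left to right can detect rejection and produce $Tc$ and $g(c)$ cell by cell. It needs to remember only the pending carries, the parity of the position, boundedly many symbols and a pending label. For each non-rejecting state $q$, put

$$z_q^{(m)}=\sum_{c\text{ leading to }q}|Tc\rangle\langle c|\otimes g(c).$$

Then $z_q^{(m+1)}=\sum_{q'}z_{q'}^{(m)}\otimes P_{qq'}$, with coefficients affine in $\tau$. Real and imaginary parts give a homogeneous recursion $\Psi$, and $m=0$ gives $\eta$.

The linear relations among these variables do not depend on $\tau$. For $m\le1$, the operators themselves do not. For $m\ge2$, the nonzero $z_q^{(m)}$ and their adjoints occupy disjoint matrix blocks, and $g(c)$ is never zero. Redundant variables can therefore be eliminated once for all $\tau$, after which Lemma 7 applies.

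*Suppose $\tau\notin\mathcal T$.* Let $z$ be the sum of the $z_q^{(m)}$ over the states in which $k\le m$. It increases $a$ without overflow, so it is nilpotent. Start from the first $m$ symbols of $w^\circ$ with $a=b=0$. No configuration on this orbit is rejected. No register is annihilated either, because $M_\tau v^p$ is a nonzero multiple of $e_1$ for every test position $p$. Hence $z^{2^m-1}\ne0$, and some irreducible summand has dimension at least $2^m$. So $\mathcal I(\Psi,\eta)$ is infinite.

*Suppose $\tau\in\mathcal T$.* Fix $p$ with $M_\tau v^p=0$. By König's lemma there is $\nu\ge p$ with the following property. Any word of length $m\ge2\nu+1$ that obeys the first two rules, and the third for $k\le\nu$, agrees with $w^\circ$ up to position $p$. Smaller $m$ contribute only finitely many summands, so take $m\ge2\nu+1$. Each cycle of $T$, together with the registers, spans a reducing subspace.

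First consider a cycle whose word differs from $w^\circ$ within the first $p$ positions. Suppose that $2^{2\nu}$ consecutive configurations are not rejected. One of them has $k>2\nu$, and hence $l>\nu$. Thus $a\equiv b\pmod{2^\nu}$ along the cycle. Every value $k=l\le\nu$ then occurs among these configurations, so the third rule holds for all $k\le\nu$, a contradiction. Cutting after each rejected configuration therefore gives reducing subspaces that involve at most $2^{2\nu}$ configurations.

Now consider a cycle whose word agrees with $w^\circ$ up to $p$. Divide it into intervals $I_j$ of length $2^p$, each ending at the configuration where $M_\tau$ acts on register $p$. For $c\in I_j$, let $u_c$ be the image of $e_1$ under the matrices applied to that register earlier in $I_j$. At the end of the interval, $u_c=v^p$.

Let $F_j$ be spanned by the vectors supported at some $c\in I_j$ with register $p$ equal to $u_c$. Let $F_j'$ be its orthogonal complement over $I_j$. Since $M_\tau v^p=0$, every $z_q^{(m)}$ maps $F_j$ into itself and $F_j'$ into $F_j'\oplus F_{j+1}$. The subspaces $F_j'\oplus F_{j+1}$ are therefore invariant. They are orthogonal and span the space of the cycle, so they are reducing.

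In both cases each reducing subspace involves boundedly many configurations, and so only boundedly many registers are acted on. The automaton states and the labels come from finite sets. Up to multiplicity, only finitely many tuples arise, and $\mathcal I(\Psi,\eta)$ is finite. ∎

By the same proof as before, the three conclusions of Corollary 1 hold for weak realizability of (11), with coefficients in $\mathbb Q(i)$.

## VI. Conclusions

The finite realizability conditions known for $SU(n)$ variables cannot be extended to arbitrary generating variables on an unspecified number of levels. With two fields and a fixed order, an affine family of bilinear state equations can be physically realizable on any prescribed recursively enumerable set of integers. With counting processes, the same holds even when the variables are not required to generate. The paper does not address a single field, prescribed output equations, or the decidability of weak realizability when $S=I$.
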